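# LOWER BOUNDS FOR GRAPH CONVOLUTIONAL NETWORKS WITH FEW LABELS ON THE STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lu (2022) showed that a two-layer graph convolutional network (GCN), trained by coordinate descent, learns a two-community stochastic block model when a constant fraction $\lambda$ of the labels is revealed. We ask how small $\lambda$ can be. Let the mean degree $d$ lie between $\Omega(\log^3 n)$ and $n^{o(1)}$, let $d^{-2}\le\lambda=o(1)$, and train on a fixed set of at most polynomially many graphs, refitting the bias exactly in each epoch. For runs of at least $d^2$ epochs, we prove that the threshold has order $1/(d\log^{1/3}n)$. Below it, test accuracy tends to $1/2$ at every width. Above it, test accuracy tends to $1$, except with probability exponentially small in the width. The cause is that each training vertex sees its own label. With that label masked, the same algorithm succeeds once $\lambda\gg\log n/d^2$. The proof follows the discrete training dynamics through all epochs and reduces them to an extreme-value problem.

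## 1 INTRODUCTION

Semi-supervised learning is most useful when labels are scarce. A two-layer GCN (Kipf & Welling, 2017) on a graph of mean degree $d$ sees about $\lambda d^2$ revealed labels from each vertex. One might therefore hope to extend the guarantee of Lu (2022) from constant $\lambda$ to $\lambda\approx d^{-2}$.

We show that this is impossible for Lu's algorithm, both for long runs at any width and for short runs at fixed width. Two features of the algorithm interact. First, the loss is computed on vertices whose labels are part of the input. Each such label returns to its vertex along about $d$ walks of length two. Second, the output bias is fitted separately in every epoch, so that the two classes have balanced loss. The bias is thus calibrated to a signal that unrevealed vertices do not receive. When labels are scarce, it overwhelms the signal that they do receive.

### 1.1 Labels as inputs to graph neural networks

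Label leakage is well known in practice, and masking is the standard remedy (Shi et al., 2021). Wang et al. (2022) analyze masking as a regularizer and introduce the self-excluded objective that we use in Theorem 2.4. Hu et al. (2025) call the returning label an *echo* and give an efficient way to remove it. These works do not identify a label rate at which unmasked training fails.

Other guarantees for graph convolution concern informative vertex features (Baranwal et al., 2021; Wang & Wang, 2024; Chen et al., 2026), where no echo occurs. The closest negative result we know is due to Bechler-Speicher et al. (2024). They show that margin maximization can make a graph classifier rely on irrelevant degree information. In our setting the graph is informative, and training and test graphs have the same law.

Several ideas in our proofs have precedents. Gradient descent tends to maximize margins (Soudry et al., 2018; Lyu & Li, 2020), to balance layers (Du et al., 2018), and to align neurons (Maennel et al., 2018). Chaudhuri et al. (2023) apply extreme-value theory to max-margin classifiers, and Bollobás (1980) studies extreme degrees of random graphs. Our classification of neurons adapts that of Lu (2022). We prove the versions that we need and use no theorem from these papers.

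## 2 MAIN RESULTS

The graph has two communities of size $n/2$, with labels $\ell(x)\in\{0,1\}$. Edges appear independently, with probability $p$ inside a community and $q$ across. Each label is revealed independently with probability $\lambda$. Row $x$ of the input $X$ is $e_0=(1,0)$ or $e_1=(0,1)$ if the label of $x$ is revealed to be $0$ or $1$, and is zero otherwise. Write
$$d=\frac{n(p+q)}2,\qquad \theta=\frac{p-q}{p+q},\qquad \tau=\lambda d .$$

**Assumption 2.1.** *The parameter $\theta\in(0,1)$ is fixed, $d=\Omega(\log^3n)$, $d=n^{o(1)}$, and $d^{-2}\le\lambda=o(1)$. The training set consists of $M\le n^{O(1)}$ independent graphs, reused in every epoch.*

The network is that of Lu (2022):
$$\operatorname{softmax}\big(d^{-2}\tilde A\,\phi(\tilde AXW^{(0)})W^{(1)}+\text{bias}\big).$$
Here $\tilde A$ is the adjacency matrix with self-loops, $\phi$ is the ReLU, and there are $h$ hidden neurons with independent $N(0,1)$ initial weights. The loss is the mean cross-entropy over the set $T=T_0\cup T_1$ of revealed training vertices, where $T_j$ contains those of class $j$.

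Let $Z_x$ be the probability that the network assigns to the wrong label at $x$. An epoch minimizes the loss over the bias and then takes one gradient step in the weights, with learning rate $1/\bar Z$. Here $\bar Z$ is the mean of $Z_x$ over $T$. This is Lu's algorithm, with expectations read as training averages and the tolerance of the bias step set to zero.

Let $\mathrm{acc}_k$ be the probability of classifying an unrevealed vertex of a fresh graph correctly, after $k$ weight steps and a bias step. The following theorems are under Assumption 2.1. In them, $\delta>0$ is any fixed number, and $c,C>0$ depend only on $\theta$.

**Theorem 2.2** (long training). *Let $h=h(n)\ge1$ be arbitrary. With probability at least $1-Ce^{-ch}-o(1)$, the training error is zero at all epochs $k\ge Cd\log d$. Moreover:*

1. *If $\lambda d\log^{1/3}n\to0$, then with probability $1-o(1)$, $|\mathrm{acc}_k-\frac12|\le\delta$ for all $k\ge d^2$.*
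2. *If $\lambda d\log^{1/3}n\to\infty$, then with probability at least $1-Ce^{-ch}-o(1)$, $\mathrm{acc}_k\ge1-\delta$ for all $k\ge d^2$.*

**Theorem 2.3** (short training).

1. *If $h$ is fixed and $\lambda d\to0$, then $\mathrm{acc}_k\to\frac12$ in probability for every deterministic sequence $k=o(d^{3/2}/\sqrt{\log n})$.*
2. *If $\lambda d\to\infty$, then for any $h$, with probability at least $1-Ce^{-ch}-o(1)$, $\mathrm{acc}_k\ge1-\delta$ for all $k\ge Cd\log d$.*

In *masked* training, the output at each training vertex $x$ is computed with row $x$ of $X$ set to zero.

**Theorem 2.4** (masked training). *If $\lambda d^2/\log n\to\infty$, then for any $h$, with probability at least $1-Ce^{-ch}-o(1)$, masked training has $\mathrm{acc}_k\ge1-\delta$ for all $k\ge C\lambda^{-1}\log d$.*

*Remark.*

- In Lu's regime $d\asymp\log^3n$, the threshold is $\log^{-10/3}n$ for long training and $\log^{-3}n$ for short training at fixed width. Masked training succeeds for $\lambda\gg\log^{-5}n$.
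- Theorem 2.4 is optimal up to the factor $\log n$. If $\lambda d^2\to0$, most vertices have no revealed label within distance two.
- For $\log^{-1/3}n\ll\lambda d\ll1$ and large fixed $h$, generalization is delayed. The data are fitted by epoch $Cd\log d$, accuracy stays at chance for $k=o(d^{3/2}/\sqrt{\log n})$, and it tends to $1$ by epoch $d^2$.
- Width $O(\log(1/\delta))$ gives confidence $1-\delta-o(1)$, where Lu uses width $1/\delta$. This order is necessary, since all neurons start inactive with probability $4^{-h}$.

## 3 PRELIMINARIES

We use three scales:
$$\rho=\log^{-1/3}n,\qquad \xi=\sqrt{\log n/d},\qquad \Gamma=1/\xi .$$
Assumption 2.1 gives $d\xi^2=\log n=O(\Gamma)$, $\Gamma=\Omega(d^{1/3})$ and $\xi=o(\rho)$. By passing to subsequences, we may assume that $\tau$ converges in $[0,\infty]$, and that $h$ is fixed or tends to infinity. The *bounded case* means unmasked training with $\tau=O(1)$. Masked training is always considered under the hypothesis of Theorem 2.4.

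The *type* $t^y\in\mathbb N^2$ of a vertex $y$ is its row in $\tilde AX$. A star swaps the two coordinates of a vector, and $y\sim x$ includes $y=x$. Let $P_0$ be the product of Poisson laws with means $\tau(1+\theta)/2$ and $\tau(1-\theta)/2$, and let $P_1(t)=P_0(t^*)$. A neighbor of an unrevealed vertex of class $j$ has type approximately distributed as
$$\mu_j^\circ=\tfrac{1+\theta}2P_j+\tfrac{1-\theta}2P_{1-j}.$$
For a revealed vertex, the echo shifts this law by $e_j$. Call the shifted law $\mu_j$. Direct calculation gives
$$\mu_j(t)=\frac{t_j}{\tau}\big(P_0(t)+P_1(t)\big),\qquad \mu_0^\circ-\mu_1^\circ=\theta(P_0-P_1).\tag{1}$$

Put $D=(1-\lambda)d$ and $\kappa=1+\theta^2\tau$, and define
$$H_x(w)=\frac1{\kappa D}\sum_{y\sim x}\phi(w\cdot t^y),\qquad \bar H_j(w)=\frac1\kappa\mathbb E_{\mu_j}\phi(w\cdot t),\qquad \bar F=\bar H_0-\bar H_1 .$$
For masked training, take $\kappa=\theta^2\tau$, replace $\mu_j$ by $\mu_j^\circ$, and replace $t^y$ by $t^y-e_{\ell(x)}$ when $x\in T$.

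A *ridge sum* is a linear combination $H$ of the functions $\phi(w\cdot t)$. We take $\phi'(0)=1$ and write $\|H\|=\sup_w|\nabla H(w)|$. Then $H(w)=w\cdot\nabla H(w)$, and $H$ is $\|H\|$-Lipschitz. Note that $\|\bar H_j\|\le\theta^{-2}$.

Let $w_i=(\alpha_i,\alpha_i')$ be column $i$ of $W^{(0)}$, and let $(\beta_i,\beta_i')$ be row $i$ of $W^{(1)}$. Put $a_i=(\beta_i-\beta_i')/\sqrt2$. The neuron $\Theta_i=(w_i,a_i)$ is initially standard Gaussian in $\mathbb R^3$. The difference of the two logits is
$$\Delta(x)=2\eta\sum_ia_iH_x(w_i)+b,\qquad \eta=\frac{\kappa D}{\sqrt2\,d^2},$$
and the network predicts class $0$ when $\Delta(x)>0$. We have $\eta\asymp\lambda+1/d$ without masking and $\eta\asymp\lambda$ with masking.

The bias step enforces $\sum_{T_0}Z_x=\sum_{T_1}Z_x$. Hence $\pi_x=2Z_x/(|T|\bar Z)$ is a probability vector on each $T_j$. Differentiating the loss shows that the weight step at epoch $k$ is
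$$w^+=w+\eta a\nabla F_k(w),\qquad a^+=a+\eta F_k(w),\qquad F_k=\sum_{x\in T_0}\pi_xH_x-\sum_{x\in T_1}\pi_xH_x.\tag{2}$$

Section 4 describes the functions $H_x$. Section 5 shows that the network collapses onto two directions. Section 6 tracks the ratio of their masses and derives the main theorems. The remaining proofs are in the appendices.

## 4 CONCENTRATION AND SEPARATION OF OUTPUT

### 4.1 Concentration

Let $n_x(t)$ count the $y\sim x$ with $t^y=t$.

**Lemma 4.1** (coupling). *Conditionally on the revealed sets, there are independent variables $N_x(t)\sim\mathrm{Poi}(D\mu_{\ell(x)}(t))$, for $x\in T$ and $t\in\mathbb N^2$, such that with probability $1-o(1)$,*
$$\max_{x\in T}\sum_t|t|_1\,|n_x(t)-N_x(t)|=O(\tau^2+\log^2n).$$
*If $\tau=O(1)$, the bound improves to $o(\log n)$.*

**Theorem 4.2** (concentration). *With probability $1-o(1)$, every $x\in T_j$ satisfies $\|H_x-\bar H_j\|\le\varepsilon$, for a deterministic $\varepsilon=o(1)$. In the bounded case, $\varepsilon=O(\xi)$. If also $\tau\to0$, then uniformly in $x$,*
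$$H_x(w)-\bar H_j(w)=g_x\phi(w\cdot e_j)+\tilde H_x(w),\qquad g_x=O(\xi),\quad\|\tilde H_x\|=o(\xi).\tag{3}$$
*An unrevealed vertex of class $j$ in a fresh graph has $\mathbb E\|H_x\|=O(\tau/\kappa)$. If $\tau d/\log n\to\infty$, then with probability $1-o(1)$ it also satisfies*
$$\|\kappa H_x-\mathbb E_{\mu_j^\circ}\phi(w\cdot t)\|=o(\tau).\tag{4}$$

We work on the event for training vertices from now on. It gives $\|F_k-\bar F\|\le2\varepsilon$ at every epoch, whatever the weights $\pi_x$ are.

### 4.2 The best direction

Let $\gamma$ be the maximum of $\bar F$ on the unit circle, and let $v_0$ attain it. Put $v_1=v_0^*$, and define
$$\mathcal Q=\{w:\alpha>|\alpha'|\},\qquad\mathcal K=\{w\ne0:\bar F(w)\ge0.9\gamma|w|\}.$$

**Lemma 4.3.** *We have $\bar F(w^*)=-\bar F(w)$ and $1\le\gamma\le C$. On $\mathcal Q$, $\bar F(w)\ge(\alpha-\alpha')/2$. The set $\mathcal K$ is a convex cone inside $\mathcal Q$, and it contains a ball of radius $c$ around $v_0$. Also $v_0\cdot e_1\le0$. For $w\in\mathcal K$,*
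$$v_0\cdot\nabla\bar F(w)\ge\gamma,\qquad \bar F(w)\le\gamma\,v_0\cdot w.\tag{5}$$
*For unmasked training with $\tau\to0$, we have $\|\bar F-\phi(\alpha)+\phi(\alpha')\|\to0$, $\gamma\to1$ and $v_j\to e_j$.*

### 4.3 The hardest training vertices

In the bounded case, define for $x\in T_j$
$$Y_x=\sum_tN_x(t)\big[\phi(v_j\cdot t)-\phi(v_{1-j}\cdot t)\big],\qquad V_x=\sum_tN_x(t)\big[\phi(v_0\cdot t)+\phi(v_1\cdot t)\big].$$
By symmetry, the pairs $(Y_x,V_x)$ are i.i.d. over all of $T$.

Given a tolerance $\mathcal E$ and $r\in[-1,1]$, call $(x_0,x_1)\in T_0\times T_1$ *$r$-critical* if each $x_j$ minimizes $Y_x+(-1)^jrV_x$ over $T_j$ to within $\mathcal E$. The *slope* of the pair is $V_{x_0}-V_{x_1}$. Such a slope is an approximate supergradient of the concave margin function
$$G(r)=\min_{T_0}(Y_x+rV_x)+\min_{T_1}(Y_x-rV_x).$$

**Theorem 4.4** (slopes of critical pairs). *Consider the bounded case.*

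1. *Let $\tau/\rho\to0$ and $\mathcal E=o(\Gamma)$. For each $\delta>0$ there is $c_\delta>0$ such that, with probability at least $1-\delta-o(1)$, one of the following holds:*
   - *all $r$-critical pairs with $r\le\rho$ have slope at least $c_\delta\Gamma$;*
   - *all $r$-critical pairs with $r\ge-\rho$ have slope at most $-c_\delta\Gamma$.*
2. *Let $\tau/\rho\to\infty$ and $\mathcal E=O(\Gamma)$. With probability $1-o(1)$, all $r$-critical pairs with $r\le-\rho$ have slope at least $c\tau\Gamma/\rho$, and all those with $r\ge\rho$ have slope at most $-c\tau\Gamma/\rho$.*

The exponent $1/3$ can be read off as follows. The function $G$ has random fluctuations of order $\Gamma$ around a symmetric curve. That curve drops by order $\tau r^2\Gamma\log n$ between $0$ and $r$. Correct prediction requires $|r|\lesssim\tau$, and the drop beats the fluctuations at that scale when $\tau^3\log n\gg1$.

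## 5 DYNAMICS OF PARAMETERS

**Definition 1.** A neuron is **locked on class 0** if $w\in\mathcal K$ and $\frac12\le a/|w|\le2$. It is **locked on class 1** if $(w^*,-a)$ is locked on class 0. It is **dead** if $\alpha,\alpha'<0$.

Dead neurons never move and contribute nothing. Let $U_j$ be the sum of $|w_i|^2$ over the neurons locked on class $j$, and put
$$U=U_0+U_1,\qquad r=\frac{U_0-U_1}U,\qquad R=\tfrac12\log\frac{U_0}{U_1}=\operatorname{artanh}r.$$

**Theorem 5.1** (collapse onto two directions). *There is a deterministic $\psi$ with $\eta\le\psi=o(1)$ for which the following holds. Suppose that, for a constant $c_0>0$,*
$$\min(U_0,U_1)\ge c_0\max\Big(1,\sum_i|\Theta_i|^2\Big)\tag{6}$$
*at an epoch $k_0=O(1/\eta)$. Put $k_1=k_0+\lceil100\eta^{-1}\log d\rceil$. Then $R(k_1)=O(\log d)$. At every epoch $k\ge k_1$, we have $\eta U\ge d^3$, and every ridge sum $H$ satisfies*
$$\sum_ia_iH(w_i)=U_0H(v_0)-U_1H(v_1)+O(\psi U\|H\|).\tag{7}$$
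*For $k'\ge k\ge k_1$,*
$$R(k')-R(k)=\eta\sum_{l=k}^{k'-1}\big[F_l(v_0)+F_l(v_1)+O(\varepsilon\psi+\eta)\big]+O(\psi^2).\tag{8}$$
*In the bounded case $\psi=O(\xi)$, and $\psi=o(\xi)$ if also $\tau\to0$.*

Note that $k_1=o(d^2)$.

**Lemma 5.2** (initialization). *For a constant $c_0>0$, condition (6) holds at epoch $0$ with probability at least $1-Ce^{-ch}$.*

*Proof.* By Lemma 4.3, a Gaussian neuron is locked on a given class and has $|w|\ge1$ with probability at least $c$. Chernoff bounds give $U_0,U_1\ge ch/2$ and $\sum_i|\Theta_i|^2\le4h$. ∎

The next lemma lets the lower bound cover small widths as well.

**Lemma 5.3** (fixed width). *Consider unmasked training with $\tau\to0$ and $h$ fixed. For almost every initialization, either (6) holds at an epoch $k_0=O(1/\eta)$, or $\mathrm{acc}_k=\frac12+o(1)$ uniformly in $k\ge d^2$. The constants may depend on the initialization.*

## 6 LOWER BOUND AND LEARNING GUARANTEE

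Write
$$\Delta(x)=\eta U\big(S(x)-B\big),\qquad S(x)=\frac2U\sum_ia_iH_x(w_i).$$
Thus $S$ is a normalized score, and $B$ is the decision threshold chosen by the bias step. Put $\bar V=\bar H_0(v_0)+\bar H_0(v_1)$, so that $1\le\bar V\le C$.

**Theorem 6.1** (position of the threshold). *Assume (6). At every epoch $k\ge k_1$, the training error is zero and*
$$B=r\bar V+O(\varepsilon+\psi).\tag{9}$$
*In the bounded case there is a deterministic tolerance $\mathcal E=O(\Gamma)$, with $\mathcal E=o(\Gamma)$ if $\tau\to0$, such that for $k'\ge k\ge k_1$,*
$$\Big|R(k')-R(k)-\frac1{\sqrt2d^2}\sum_{l=k}^{k'-1}\zeta_l\Big|\le\frac{(k'-k)\mathcal E}{\sqrt2d^2}+O(\xi^2).\tag{10}$$
*Here $\zeta_l$ is a weighted average of slopes of $r_l$-critical pairs.*

*Proof.* By (7) and symmetry, every $x\in T_j$ has
$$S(x)=(-1)^j\gamma+r\bar V+O(\varepsilon+\psi).\tag{11}$$
Let $S_0=\min_{T_0}S$, $S_1=\max_{T_1}S$ and $\Lambda=\eta U\ge d^3$. Then $S_0-S_1\ge1$.

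Let $\sigma$ be the sigmoid. The balance condition forces the largest values of $Z_x$ in the two classes, namely $\sigma(-\Lambda(S_0-B))$ and $\sigma(-\Lambda(B-S_1))$, to be within a factor $|T|$ of each other. One of them is at most $e^{-\Lambda/2}$, so both are below $1/2$. Hence the training error is zero.

Since $e^{-y}/2\le\sigma(-y)\le e^{-y}$ for $y\ge0$, we also get
$$B=\tfrac12(S_0+S_1)+O(\log n/\Lambda),\qquad \pi_x\le2e^{-\Lambda|S(x)-S_j|}\quad(x\in T_j).$$
The first estimate proves (9). By the second, the vertices with $|S(x)-S_j|>1/d$ have total weight $n^{-\omega(1)}$.

Now consider the bounded case. Apply (7) to $H_x-\bar H_j$, whose norm is at most $\varepsilon$, and use Lemma 4.1. For $x\in T_j$ this gives
$$(-1)^j\kappa D\,S(x)=Y_x+(-1)^jrV_x+\mathrm{const}_j+O(d\varepsilon\psi)+o(\log n),$$
where $\mathrm{const}_j$ does not depend on $x$. The error is $O(\log n)$, and it is $o(\log n)$ if $\tau\to0$. Recall that $\log n=O(\Gamma)$. So, for a tolerance $\mathcal E$ of the stated size, all but $n^{-\omega(1)}$ of the product weight $\pi_{x_0}\pi_{x_1}$ lies on critical pairs. Finally,
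$$\kappa D\big[F_k(v_0)+F_k(v_1)\big]=\sum_{T_0}\pi_xV_x-\sum_{T_1}\pi_xV_x+o(\log n).$$
Substituting in (8), and enlarging $\mathcal E$ by a constant factor, proves (10). ∎

**Corollary 6.2.** *In the bounded case, assume (6). Let $r_*=\pm\rho$, and let $\zeta\ge2\mathcal E$ with $\zeta=\Omega(\Gamma)$. If all $r$-critical pairs with $r\le r_*$ have slope at least $\zeta$, then $r_k\ge r_*-O(\xi^2)$ for all $k\ge d^2$. The mirror statement also holds.*

*Proof.* Suppose $r_l\le r_*$ for all $l\in[k_1,k]$. Then (10) gives $R(k)\ge c\Gamma-O(\log d)\to\infty$, a contradiction. So there is a last $l\in[k_1,k]$ with $r_l>r_*$. By (8), the next step changes $R$ by $O(\xi^2)$. By (10), the remaining steps together decrease it by at most $O(\xi^2)$. ∎

*Proof of Theorem 2.2(1) and of the training claim.* The training claim follows from Lemma 5.2 and Theorem 6.1.

Let $\tau/\rho\to0$. By Lemma 5.2 when $h\to\infty$, and by Lemma 5.3 when $h$ is fixed, we may assume (6). Theorem 4.4(1) and Corollary 6.2 then show that, with probability $1-o(1)$, $|r_k|\ge\rho/2$ for all $k\ge d^2$. By (9), $|B|\ge\rho/3$ at all these epochs.

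For a test vertex, (7) gives $|S(x)|\le C\|H_x\|$, and $\mathbb E\|H_x\|=O(\tau)$. By Markov's inequality, the prediction is determined by the sign of $B$ alone, except with probability $O(\tau/\rho)$. Hence $\mathrm{acc}_k=\frac12+O(\tau/\rho)$. ∎

*Proof of Theorems 2.2(2), 2.3(2) and 2.4.* Assume the event of Lemma 5.2. In all three settings $\tau d/\log n\to\infty$, so (4) applies.

Suppose first that training is masked or that $\tau\to\infty$. By (4), a test vertex of class $j$ has $\|H_x-\bar H_j\|=o(1)$ with probability $1-o(1)$. In the unmasked case this uses (5.1) below, applied to the function values that determine the score:
$$|\mathbb E_{\mu_j}\phi(w\cdot t)-\mathbb E_{\mu_j^\circ}\phi(w\cdot t)|\le|w|=o(\kappa)|w|.\tag{5.1}$$
More precisely, in the unmasked case we need, and obtain from (4) and (5.1), only $|H_x(v)-\bar H_j(v)|=o(1)$ for $v=v_0,v_1$, together with $\|H_x\|=O(1)$. In both cases (7) and (9) give $S(x)-B=(-1)^j\gamma+o(1)$ for all $k\ge k_1$. This proves Theorems 2.3(2) and 2.4, and Theorem 2.2(2) for $\tau\to\infty$.

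The bounded case with $\tau/\rho\to\infty$ remains. Theorem 4.4(2) and Corollary 6.2 give $|r_k|\le2\rho$ for all $k\ge d^2$. So $B=O(\rho)=o(\tau)$. Let $\bar F^\circ$ be the masked version of $\bar F$. By (4) and (7), with probability $1-o(1)$ a test vertex of class $j$ has
$$\kappa S(x)=(-1)^j\theta^2\tau\,\bar F^\circ(v_0)+o(\tau).$$
Since $v_0\in\mathcal Q$ and $v_0\cdot e_1\le0$, Lemma 4.3 gives $\bar F^\circ(v_0)\ge1/3$. Such a vertex is classified correctly. ∎

Theorem 2.3(1) is proved in Appendix C.

## 7 FUTURE DIRECTIONS

Our lower bounds leave two ranges open. One is early stopping with growing width, where a nearly symmetric initialization may keep the bias small for a while. The other, at fixed width, is the range between $d^{3/2}/\sqrt{\log n}$ and $d^2$ epochs. The lower bound for long training also relies on a fixed training set, and we make no such claim for population gradients. Finally, it would be interesting to remove the factor $\log n$ from Theorem 2.4.

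## A CONCENTRATION AND SEPARATION OF OUTPUT

### A.1 Concentration

In this subsection, each stated event fails with probability at most $n^{-A}$, where $A$ is an arbitrarily large constant. We may therefore treat one graph and take union bounds.

*Proof of Lemma 4.1.* Condition on the revealed set. Its classes have sizes $m_j=\frac{\lambda n}2(1\pm n^{-1/2+o(1)})$. By binomial and Poisson tail bounds, we may choose $K$ so that all types satisfy $|t|_1\le K$ and the contribution of $\mu_j$ beyond $K$ is negligible. We can take $K=O(\tau+\log n)$, and $K=o(\log n)$ if $\tau=O(1)$.

*Revealed neighbors.* The revealed $y\sim x$ contribute at most $K^2$ to $\sum_t|t|_1n_x(t)$. They also contribute at most $1+3L_x$, where $L_x$ counts the edges of the revealed subgraph that meet the closed neighborhood of $x$. The variable $L_x$ is dominated by the size of two generations of a branching process with offspring law $\mathrm{Bin}(m_0+m_1,p)$. If $\tau=O(1)$, its moment generating function is bounded at each fixed argument. Hence $L_x=o(\log n)$.

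*Unrevealed neighbors.* The types of unrevealed vertices are independent. Their laws are within $n^{-1/2+o(1)}$ of $P_0$ or $P_1$ in total variation. So the number $\mathsf n(t)$ of unrevealed vertices of type $t$ is $\frac{(1-\lambda)n}2(P_0(t)+P_1(t))\pm n^{1/2+o(1)}$. By (1),
$$t_j\mathsf n(t)=m_jD\mu_j(t)\pm n^{1/2+o(1)}.$$

Given the types, each unrevealed $y$ is joined to a uniform $t_j^y$-subset of the revealed vertices of class $j$. To generate these subsets, take for each $(j,t)$ an infinite sequence of independent uniform draws from that class. Use the first $t_j\mathsf n(t)$ draws, and redraw any repetitions that belong to the same $y$. Define $N_x(t)$ from an initial segment of the same sequence, of independent length $\mathrm{Poi}(m_jD\mu_j(t))$. These counts have the required joint law.

The two constructions differ in $n^{1/2+o(1)}$ initial draws. Each hits a given $x$ independently with probability $n^{-1+o(1)}$, so only $O(1)$ of them do. A given $y$ affects $x$ through a repetition or a redraw with probability $n^{-2+o(1)}$, independently over $y$. So only $O(1)$ vertices $y$ do so. No $y$ draws $x$ more than $O(1)$ times. The total weighted discrepancy is therefore $O(K)$. ∎

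*Proof of Theorem 4.2.* Replace $n_x$ by $N_x$, using Lemma 4.1. Each coordinate of $\kappa D\nabla H_x(w)$ becomes a sum $\sum_tN_x(t)f(t)$ with $0\le f(t)\le|t|_1$. As $w$ varies, only $O(K^2)$ functions $f$ arise on $\{|t|_1\le K\}$. For any $f$,
$$\log\mathbb E\exp\Big(u\sum_t(N_x(t)-\mathbb EN_x(t))f(t)\Big)\le u^2D\,\mathbb E_{\mu_j}\big[f^2e^{|uf|}\big].\tag{12}$$

If $\tau\to\infty$, the last expectation is $O(\tau^2)$ for $|u|\le1/\tau$. The deviations are then $O(\tau d\xi)$.

If $\tau=O(1)$ and $|u|\le1$, the expectation is $O(1)$, and the deviations are $O(d\xi)$. When $f(e_j)=0$, the expectation is $O(\tau)$, and the deviations are $O(\sqrt{\tau d\log n}+\log n)$. This last bound applies to all types other than $e_j$, which gives (3). It also applies to masked training, where $e_j$ is shifted to $0$. Dividing by $\kappa D$ proves the claims about training vertices.

For an unrevealed vertex, $\mathbb E\sum_{y\sim x}|t^y|_1=O(\tau d)$, which bounds $\mathbb E\|H_x\|$. Its neighborhood types have the same law as the masked types of a revealed vertex. Being revealed has probability $\lambda=n^{-o(1)}$, so the masked bound implies (4). ∎

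### A.2 The best direction

*Proof of Lemma 4.3.* Let $\nu=(\mu_0-\mu_1)/\kappa$, or its masked version. By (1), $\nu(t^*)=-\nu(t)$, and $\nu(t)\ge0$ when $t_0>t_1$. Computing means gives $\sum_t\nu(t)t_0=1$. Thus
$$\bar F(w)=\sum_{t_0>t_1}\nu(t)\big[\phi(w\cdot t)-\phi(w\cdot t^*)\big],\qquad\sum_{t_0>t_1}\nu(t)(t_0-t_1)=1.$$
On the nonnegative quadrant, $\bar F=\alpha-\alpha'$. Hence $\gamma\ge1$.

On $\mathcal Q$ we have $w\cdot t>|w\cdot t^*|$ for $t_0>t_1$. Each bracket is then concave and at least $(\alpha-\alpha')(t_0-t_1)/2$. So $\bar F$ is concave on $\mathcal Q$, with supergradient $\nabla\bar F$, and $\bar F\ge(\alpha-\alpha')/2$ there.

Outside $\mathcal Q$ there are two cases. If $\alpha\le\alpha'$, then $\bar F\le0$. If $\alpha'\le-\alpha$, then $\bar F\le\phi(\alpha)\le|w|/\sqrt2$. Hence $\mathcal K\subset\mathcal Q$, and $\mathcal K$ is convex. It contains a ball around $v_0$ because $\bar F$ is Lipschitz. Unit vectors in $\mathcal Q$ with $\alpha'>0$ have $\bar F<1$, so $v_0\cdot e_1\le0$.

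Concavity and homogeneity give $\gamma=\bar F(v_0)\le v_0\cdot\nabla\bar F(w)$. They also give $\gamma|v_0+sw|\ge\bar F(v_0+sw)\ge\gamma+s\bar F(w)$ for $s>0$. Letting $s\downarrow0$ completes (5). The last assertion follows from $\mathbb E_{\mu_j}[|t|_1;\,t\ne e_j]=O(\tau)$. ∎

### A.3 The hardest training vertices

Condition on the revealed sets, with $|T_j|\sim m:=\lambda nM/2$. Put $L=\log m-\frac12\log\log n$, so that $L\asymp\log n$. For $|r|\le\rho$, let
$$g(t)=\phi(v_0\cdot t)+\phi(v_1\cdot t),\qquad f(t)=\phi(v_0\cdot t)-\phi(v_1\cdot t)+rg(t).$$
The variable $Y_x+rV_x$ has the law of $\sum_tN(t)f(t)$, where the $N(t)\sim\mathrm{Poi}(D\mu_0(t))$ are independent. By Lemma 4.3, $f(e_0)\ge1/2$. Also $\mu_0(e_0)=e^{-\tau}\ge c$.

Write $\langle F\rangle=\mathbb E_{\mu_0}[Fe^{-sf}]$. Define $s=s(r)>0$ and $y=y(r)$ by
$$D\,\mathbb E_{\mu_0}\big[1-e^{-sf}-sfe^{-sf}\big]=L,\qquad y=D\langle f\rangle.\tag{13}$$
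The $s$-derivative of the left side is $Ds\langle f^2\rangle$, which has order $ds$ for $s\le1$. Hence $s\asymp\xi=1/\Gamma$.

Set $\Xi=s(\sum_tN(t)f(t)-y)$. Let $\mathbb P_s$ be the law under which the $N(t)$ are independent Poisson variables with means $D\mu_0(t)e^{-sf(t)}$. By (13),
$$d\mathbb P/d\mathbb P_s=e^{-L+\Xi}.$$
Let $N'$ be the array $N$ without its entry $N(e_0)$.

**Lemma A.1.** *Let $\mathcal B$ be an event determined by $N'$. Let $I\subset(-\infty,u]$ be an interval of length at most $\delta$, where $\delta\ge s$. The interval may depend on $N'$. Then*
$$\mathbb P(\Xi\in I,\ \mathcal B)\le C\delta e^u\,\mathbb P_s(\mathcal B)/m.\tag{14}$$
*For each fixed $u$ and large $n$, $\mathbb P(u-1\le\Xi\le u)\ge ce^u/m$. Consequently, the minimum of $Y_x+rV_x$ over either class is $y(r)+O_{\mathbb P}(\Gamma)$.*

*Proof.* Under $\mathbb P_s$, $N(e_0)$ is Poisson with mean of order $d$. Its point probabilities are at most $C/\sqrt d$. Given $N'$, at most $3\delta/s$ of its values put $\Xi$ in $I$. Since $e^{-L}/(s\sqrt d)\asymp1/m$, (14) follows.

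Under $\mathbb P_s$, the sum $\sum_tN(t)f(t)$ has mean $y$. With probability at least $1/2$, the contribution of $N'$ is within $C\sqrt d$ of its mean. In that event, at least $c/s$ values of $N(e_0)$ put $\Xi$ in $[u-1,u]$. They lie within $O(\sqrt d)$ of its mean, so each has probability at least $c/\sqrt d$. This gives the lower bound.

Summing (14) over unit intervals gives $\mathbb P(\Xi\le u)\le Ce^u/m$. The two bounds and independence show that the minimum of $\Xi$ over a class is tight. ∎

*Proof of Theorem 4.4(1).* Take $r=0$ in (13), and let $\Xi_x=s(Y_x-y)$. Put $Q_x=V_x-Y_x$. For $x\in T_0$, we have $Q_x=2\sum_tN_x(t)\phi(v_1\cdot t)$. Since $v_1\cdot e_0\le0$, this depends only on $N_x'$. Class $1$ is symmetric.

Let $\bar Q=\mathbb E_sQ$ and $\Sigma=1+\sqrt{\tau d}$. The bound (12), applied under $\mathbb P_s$, gives $\mathbb E_se^{|Q-\bar Q|/\Sigma}\le C$.

Let $x_j$ minimize $Y$ over $T_j$. Choose $A$ large and then $\delta_1\in(0,1)$ small. With probability at least $1-\delta-o(1)$, the following three statements hold.

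(a) $|\Xi_{x_0}|,|\Xi_{x_1}|\le A$. This follows from Lemma A.1.

(b) Every $x\in T$ has $|Q_x-\bar Q|\le A\Sigma(2+|\Xi_x|)$. Indeed, applying (14) to the intervals $[u-1,u]$ bounds the expected number of exceptions by $C\sum_{u\in\mathbb Z}e^ue^{-A(1+|u|)}=O(e^{-A})$.

(c) No distinct $x,x'\in T$ with $\Xi_x,\Xi_{x'}\le A+1$ satisfy $|\Xi_x-\Xi_{x'}|\le\delta_1$ or $s|V_x-V_{x'}|\le\delta_1$. Indeed, given $N_x$ and $N'_{x'}$, each condition confines $\Xi_{x'}$ to an interval of length $2\delta_1$. By (14), the expected number of such pairs is $O(e^{2A}\delta_1)$.

For $x\in T_j\setminus\{x_j\}$, put $\Delta_x=\Xi_x-\Xi_{x_j}$. Then $\Delta_x\ge\delta_1$ by (a) and (c). By (b),
$$s|V_x-V_{x_j}|\le\Delta_x+sA\Sigma(4+2A+\Delta_x)\le C_{A,\delta_1}(1+s\Sigma)\Delta_x.$$
Since $\rho^3\log n=1$, we have
$$\rho(1+s\Sigma)=O\big(\rho+\rho\sqrt{\tau\log n}\big)=O\big(\rho+\sqrt{\tau/\rho}\big)\to0.$$
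Thus for $|r|\le\rho$, the value of $Y_x+(-1)^jrV_x$ exceeds its value at $x_j$ by at least $\delta_1/(2s)>\mathcal E$. So $(x_0,x_1)$ is the only $r$-critical pair. By (c), its slope has absolute value at least $\delta_1/s\asymp\Gamma$.

Suppose this slope is positive, and let $r<-\rho$. Any $x\in T_0$ with $V_x<V_{x_0}$ has $Y_x+rV_x\ge Y_{x_0}+rV_{x_0}+\delta_1/s$. It therefore belongs to no critical pair. The same holds for $x\in T_1$ with $V_x>V_{x_1}$. So all critical pairs with $r\le\rho$ have slope at least $V_{x_0}-V_{x_1}$. The case of a negative slope is symmetric. ∎

*Proof of Theorem 4.4(2).* Differentiating (13) in $r$ gives $s'=-s\langle fg\rangle/\langle f^2\rangle$, then $y'=D\langle g\rangle$, and finally
$$y''=-sD\,\frac{\langle f^2\rangle\langle g^2\rangle-\langle fg\rangle^2}{\langle f^2\rangle}.$$
Expand the numerator as a sum of squares by Lagrange's identity. Keep only the term for the types $e_0$ and $(1,1)$. Their weights are at least $c$ and $c\tau$. Their determinant is
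$$f(e_0)g(1,1)-f(1,1)g(e_0)=2(v_0\cdot e_0)\big(v_0\cdot(1,1)\big),$$
which is at least $c$ by Lemma 4.3. Hence $y''\le-c\tau\Gamma\log n$, and
$$2y(0)-y(\rho)-y(-\rho)\ge c\tau\rho^2\Gamma\log n=c\tau\Gamma/\rho.$$

Lemma A.1 gives $G(r)=y(r)+y(-r)+O_{\mathbb P}(\Gamma)$ at $r=0,\pm\rho$. Since $\tau/\rho\to\infty$, with probability $1-o(1)$ we have $G(0)-G(\pm\rho)\ge c\tau\Gamma/\rho$, with a smaller $c$. By concavity, $G(0)-G(r)\ge c\tau\Gamma/\rho$ for all $|r|\ge\rho$. An $r$-critical pair satisfies
$$G(0)\le Y_{x_0}+Y_{x_1}\le G(r)+2\mathcal E-r(V_{x_0}-V_{x_1}).$$
The claim follows, because $|r|\le1$ and $\mathcal E=o(\tau\Gamma/\rho)$. ∎

## B DYNAMICS OF PARAMETERS

### B.1 Locked neurons

We treat class $0$, since class $1$ is symmetric. Write a locked neuron as
$$w=\chi(v_0+zv_0^\perp),\qquad u=a/|w|,$$
where $v_0^\perp$ is $v_0$ rotated counterclockwise by a right angle. By Lemma 4.3, $\mathcal K$ corresponds to $\chi>0$ and $z$ in an interval that contains $[-c,c]$. By (5), this interval lies in $[-\frac12,\frac12]$. Let $E_k=F_k-\bar F$.

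We first choose $\psi\ge\eta$ so that
$$\operatorname{sgn}(z)\,v_0^\perp\cdot\nabla F_k(w)\le\psi\qquad(w\in\mathcal K).\tag{15}$$
By (5),
$$\chi z\,v_0^\perp\cdot\nabla\bar F(w)=\bar F(w)-\chi\,v_0\cdot\nabla\bar F(w)\le0.$$
So $\psi=2\varepsilon+\eta$ always works.

For unmasked training with $\tau\to0$, we can take $\psi=o(\xi)$. In this case $v_0^\perp\to e_1$. If $\alpha'<0$, then (3) gives $\nabla E_k(w)=O(\xi)e_0+o(\xi)$, and its component along $v_0^\perp$ is $o(\xi)$. If $\alpha'\ge0$, then $z\ge0$ because $v_0\cdot e_1\le0$, and $v_0^\perp\cdot\nabla F_k(w)=-1+o(1)<0$.

**Lemma B.1.** *A locked neuron stays locked. After $l$ further steps,*
$$|z|\le e^{-\eta l/4}+C\psi,\qquad |u-1|\le(1-\eta)^l|u^{(0)}-1|+C\eta,\tag{16}$$
*where $u^{(0)}$ is the starting value. With $e=\varepsilon|z|+|u-1|+\eta$, each step satisfies*
$$\log\frac{\chi^+}\chi\ge\eta\big(F_k(v_0)-Ce\big),\qquad\log\frac{|w^+|}{|w|}\le\eta\big(F_k(v_0)+Ce\big).\tag{17}$$

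*Proof.* Let $\hat w=w/|w|$ and $F=F_k(\hat w)$, so that $0.8\le F\le C$. From (2),
$$|w^+|/|w|=1+\eta uF+O(\eta^2),\qquad u^+-1=\big(1-\eta F(1+u)\big)(u-1)+O(\eta^2).$$
The second identity preserves $u\in[\frac12,2]$ and gives the bound on $u$.

By (5), $\chi^+\ge\chi(1+\eta/3)$. If $z>0$, then (15) gives
$$-C\eta\le z^+\le\frac{z+C\eta\psi}{1+\eta/3}.$$
The case $z<0$ is symmetric, and $|z^+|\le C\eta$ if $z=0$. These inequalities keep $z$ in its interval and give the bound on $z$.

Finally, $|\hat w-v_0|\le|z|$. So both $E_k(\hat w)$ and
$$v_0\cdot\nabla E_k(w)=E_k(\hat w)+(v_0-\hat w)\cdot\nabla E_k(w)$$
equal $E_k(v_0)+O(\varepsilon|z|)$. Combining this with $\bar F(\hat w)\le\gamma\le v_0\cdot\nabla\bar F(w)$ and $a\ge u\chi$ proves (17). ∎

### B.2 The whole network

*Proof of Theorem 5.1.* Shift time so that $k_0=0$, and let $W_0=\sum_i|\Theta_i|^2$ at that epoch. Every neuron satisfies
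$$|\Theta^+|^2=|\Theta|^2+4\eta aF_k(w)+O(\eta^2)|\Theta|^2 .$$
We always have $2a\bar F(w)\le\gamma|\Theta|^2$. Suppose that $2a\bar F(w)>0.9\gamma|\Theta|^2$ with $a>0$. Then $w\in\mathcal K$ and $2u>0.9(1+u^2)$, so the neuron is locked on class $0$. The case $a<0$ is symmetric. Hence unlocked neurons have $2a\bar F(w)\le0.9\gamma|\Theta|^2$.

Call a neuron *early* at epoch $k$ if it was locked by epoch $k/2$, and *late* otherwise. At epochs $k$ and $k+1$, the late neurons have total squared norm at most $CW_0e^{(1.9\gamma+o(1))\eta k}$. On the other hand, (6), (16) and (17) give
$$cW_0e^{(2\gamma-o(1))\eta k}\le U_j(k)\le W_0e^{(2\gamma+o(1))\eta k}.$$
Here $W_0\ge c_0$, and $\eta\ge cd^{-2}$. It follows that $R(k_1)=O(\log d)$, and that $\eta U\ge d^3$ for $k\ge k_1$.

For such $k$, the late neurons have total squared norm at most $Cd^{-5}U_j\le\eta^2U_j$, for each $j$. By (16), the early neurons have $|z|=O(\psi)$ and $|u-1|=O(\eta)$. This proves (7).

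Let $U_0'$ be the sum of $\chi^2$ over the neurons locked on class $0$. Then $0\le\log(U_0/U_0')\le C\psi^2$. Sum the inequalities (17), in exponentiated form, over the early neurons. The late neurons, including any that have just become locked, add a relative error $O(\eta^2)$. We obtain
$$\log\frac{U_0'(k+1)}{U_0'(k)}\ge2\eta\big(F_k(v_0)-C(\varepsilon\psi+\eta)\big),$$
$$\log\frac{U_0(k+1)}{U_0(k)}\le2\eta\big(F_k(v_0)+C(\varepsilon\psi+\eta)\big).$$
Summing over epochs bounds $\log(U_0(k')/U_0(k))$ from both sides, with one additional error $O(\psi^2)$. The same argument applies to $U_1$, with $-F_k(v_1)$ in place of $F_k(v_0)$. Subtracting gives (8). ∎

## C NETWORKS OF FIXED WIDTH

Throughout this appendix, training is unmasked, $\tau\to0$, and $h$ is fixed. Thus $\eta\asymp1/d$, and $\|H_x-\phi(w\cdot e_j)\|=o(1)$ for $x\in T_j$. Put
$$A_j=\sum_ia_i\phi(w_i\cdot e_j),\qquad W=\sum_{i\text{ not dead}}|\Theta_i|^2.$$
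If all neurons are dead, the prediction is constant and the accuracy is $1/2$.

**Lemma C.1.** *Fix $c_1>0$. If $|A_0+A_1|\ge c_1\max(1,W)$ and $\eta(A_0-A_1)\ge-1$, then the accuracy is $\frac12+o(1)$.*

*Proof.* For $x\in T_j$, we have $\Delta(x)=2\eta A_j+b+o(\eta W)$. The balance equation is monotone in these values. So dropping the error terms changes its solution $b$ by $o(\eta W)$.

Put $g=\eta(A_0-A_1)$ and $b'=b+\eta(A_0+A_1)$. Without the error terms, the equation reads
$$\log\sigma(-g+b')-\log\sigma(-g-b')=\log(|T_0|/|T_1|).$$
The left side vanishes at $b'=0$. Its derivative is $\sigma(g-b')+\sigma(g+b')\ge\sigma(-1)$. Hence $|b'|\le n^{-1/2+o(1)}=o(\eta)$.

The true bias therefore satisfies $|b|\ge\frac12c_1\eta\max(1,W)$. A test vertex has $|\Delta(x)-b|\le\eta W\|H_x\|$, and $\mathbb E\|H_x\|=O(\tau)$. Markov's inequality finishes the proof. ∎

**Lemma C.2.** *For almost every initial neuron there is a path $\Theta(s)$, positively homogeneous of degree one in the initial point, such that the neuron at epoch $k$ equals $\Theta(\eta k)+o(1)$, uniformly for bounded $\eta k$. One of the following holds.*

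- *The path stops at a finite time $s_*$, and the neuron is dead from time $s_*+o(1)$ on.*
- *$e^{-s}\Theta(s)\to\varrho\,(e_j,(-1)^j)$ for some $j$ and some $\varrho>0$.*

*Proof.* By Lemma 4.3, in each open quadrant of $w$ the update (2) is an Euler step, with velocity error $o(1)$, for
$$\dot\alpha=a1_{\alpha>0},\qquad\dot\alpha'=-a1_{\alpha'>0},\qquad\dot a=\phi(\alpha)-\phi(\alpha').$$
A neuron that starts with $\alpha,\alpha'<0$ is dead. Up to symmetry and null sets, two cases remain.

Suppose $\alpha>0>\alpha'$. Then $\alpha\pm a$ evolves as a multiple of $e^{\pm s}$. If $\alpha+a>0$, then $\alpha$ stays positive and the second alternative holds. If $\alpha+a<0$, then $\alpha$ reaches zero with $a<0$. This crossing is transversal, so the discrete neuron crosses as well and dies.

Suppose $\alpha,\alpha'>0$. Then $\alpha+\alpha'$ is constant, and $\alpha-\alpha'\pm\sqrt2a$ evolves as a multiple of $e^{\pm\sqrt2s}$. By symmetry, assume $\alpha-\alpha'+\sqrt2a>0$. Then $\alpha$ cannot reach zero, since $\dot\alpha=a$ would be positive there. So $\alpha'$ reaches zero. It does so with $a>0$, because $2a^2-(\alpha-\alpha')^2$ is conserved.

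After this time, the discrete $\alpha'$ decreases whenever it is nonnegative, and it moves at speed $o(1)$ otherwise. It therefore remains $o(1)$. The pair $(\alpha,a)$ then grows as in the first case. ∎

*Proof of Lemma 5.3.* By Lemma C.2, at some epoch $k_0=O(1/\eta)$ every neuron is dead or locked. If both classes have a locked neuron, (6) holds. If neither does, all neurons are dead.

Suppose only one class has locked neurons. For $k\ge d^2$, Lemma B.1 gives $|A_0+A_1|\ge W/3$, $A_0-A_1>0$ and $W\ge1$. Lemma C.1 then applies. ∎

*Proof of Theorem 2.3(1).* Passing to a subsequence, assume that $\eta k$ converges in $[0,\infty]$. It suffices to prove the claim for almost every initialization.

Suppose $\eta k\to s<\infty$. By Lemma C.2, $W=O(1)$ and
$$A_0+A_1\to\sum_ia_i(s)\big[\phi(\alpha_i(s))+\phi(\alpha_i'(s))\big].$$
Almost surely, each neuron is either already dead or contributes a nonzero term. Indeed, the explicit flows show that $a_i(s)=0$, or death exactly at time $s$, confines the initial point to finitely many planes.

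Condition on the directions of the initial neurons. By homogeneity, the sum is a linear combination of their squared lengths, which are independent and have densities. Unless all neurons are dead, it is nonzero almost surely. Lemma C.1 applies.

Suppose instead that $\eta k\to\infty$, and that some neuron survives. The hypothesis on $k$ gives $\xi\eta k\to0$. Fix a large $s$, at which all survivors are locked. Write $o_s(1)$ for a quantity that vanishes when first $n\to\infty$ and then $s\to\infty$. At time $s$, each survivor has $|z|+|u-1|=o_s(1)$.

We have $(-1)^jF_l(v_j)=\gamma+O(\xi)$ at every epoch $l$. So by (16) and (17), between time $s$ and epoch $k$, the value $\log|w_i|$ of each survivor increases by
$$\gamma(\eta k-s)+o_s(1)+O(\xi\eta k).$$
Letting $s\to\infty$ shows that
$$\frac{A_0+A_1}W\to\frac{\sum_i(-1)^{j_i}\varrho_i^2}{2\sum_i\varrho_i^2},$$
where the sums run over survivors and $j_i$ is the class of neuron $i$. The same homogeneity argument shows that this limit is nonzero almost surely. Also $W\to\infty$ and $A_0-A_1>0$. Lemma C.1 completes the proof. ∎
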